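\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}

\title{Solving the METRA Objective Beyond the Linear Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lipschitz-constrained skill discovery methods, such as LSD \cite{lsd} and
METRA \cite{metra}, train behaviors without rewards: skill $z$ must travel
as far as possible in direction $z$ of a learned, $1$-Lipschitz,
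$d$-dimensional representation. The hope is that such skills spread over
the state space. But the optimum has only been identified for a squared
variant of the objective, with linear features, on an ellipsoid, where it
is given by PCA.

We determine the optimal value of the actual objective up to universal
constants, for every $d$ and every deterministic environment with a fixed
initial state. It is the largest achievable multiscale nearest-neighbor
spread of the final states, or equivalently, Talagrand's chaining
functional of the reachable set stopped at $d$ bits. Near-optimal skills
are therefore near-optimally spread out.

Features within a constant factor of the optimum can be built in
polynomial time, whereas estimating the optimum within any factor below
$\sqrt2$ is NP-hard.

On ellipsoids, PCA remains optimal among all nonlinear features: exactly
for $d\leq3$, and up to a factor $1+1/(2d)$ in general. On other Euclidean
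sets, linear features can lose a factor of order $\sqrt{d/\ln d}$, and no
more.
\end{abstract}

\section{Introduction}

Unsupervised skill discovery produces a family of policies $\pi_z$,
indexed by a vector $z\in\R^d$, before any reward is known. LSD \cite{lsd}
and METRA \cite{metra} do so by maximizing
\begin{equation}
\label{eq:metra}
J(\phi,\pi):=\E\,\big(\phi(s_H)-\phi(s_0)\big)^{\top}z
\end{equation}
jointly over the policies and over $1$-Lipschitz features
$\phi\colon S\to\R^d$. Here $z$ is a random skill and $s_0,\ldots,s_H$ is a
trajectory of $\pi_z$. The two methods differ by the metric on states:
Euclidean distance for LSD, number of transitions for METRA.

The argument for \eqref{eq:metra} is that the features cannot stretch
distances, so that a high value should force the skills to reach many
distant states. The formal support for this is
\cite[Theorem~4.1]{metra}: \emph{if} the state space is isometric to an
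ellipsoid, \emph{if} the features are linear, and \emph{if} the integrand
in \eqref{eq:metra} is squared, then the optimal features are the top $d$
principal components.

None of these three assumptions holds for the method as it is used. In
particular, the shortest-path metric of a graph is generally not
Euclidean. Later analyses deal with other objectives. \cite{misl} relate
METRA to contrastive learning when the Lipschitz constraint only holds on
average, and \cite{infogeom,unifying,empowerment} study mutual information
criteria. To our knowledge, the following questions have remained open.
Which property of the environment does the optimum of \eqref{eq:metra}
measure, and how does it depend on $d$? Can it be computed? Does the PCA
picture survive with nonlinear features?

Our answers are as follows.
\begin{itemize}
\item In any environment, the value of a family of skills is at most $14$
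times the multiscale nearest-neighbor spread of its final states
(Proposition~\ref{prop:spread}).

In a deterministic environment with a fixed initial state, the maxima of
these two criteria agree up to a universal constant, and both agree with a
covering cost of the reachable set (Theorem~\ref{thm:main}). No assumption
is made on the metric or on $d$.

\item Near-optimal features can be built in polynomial time, as random
combinations of nested bump functions (Theorem~\ref{thm:algo}). Losing a
constant factor is unavoidable (Theorem~\ref{thm:hard}).

\item On ellipsoids, we remove the linearity and the squaring from the PCA
theorem. This is exact for $d\leq3$, and costs a factor at most $1+1/(2d)$
otherwise (Theorem~\ref{thm:pca}).

The ellipsoid assumption cannot be removed. The worst-case advantage of
nonlinear over linear features is of order $\sqrt{d/\ln d}$
(Theorem~\ref{thm:linear}).

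\item We deduce how many skill dimensions are useful, and show that being
spread out is not the same as being uniform: near-optimal skills may have
to favor an exponentially small set of states
(Section~\ref{sec:whatskills}).
\end{itemize}

\section{Setup, Notation, and Two Measures of Coverage}

\subsection{Environment and Skills}

\paragraph{States and features.} The state space is a metric space
$(S,\dist)$, and $B(s,\eps)$ denotes a closed ball. \emph{Features} are
maps $\phi\colon S\to\R^d$ such that
$\norm{\phi(s)-\phi(s')}\leq\dist(s,s')$ for all $s,s'\in S$, with
$\norm\cdot$ the Euclidean norm. METRA requires
$\norm{\phi(s)-\phi(s')}\leq1$ for each possible transition $s\to s'$.
This is the case where $\dist$ is the shortest-path distance in the
transition graph, with edge directions ignored.

Unless stated otherwise, the environment is deterministic and $s_0$ is
fixed. We denote by $T\subset S$ the set of states that can be reached at
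time $H$, and assume it is compact with at least two points. Policies may
depend on time, so each skill can choose its final state $X:=s_H$ freely
in $T$.

\paragraph{Skills.} The skill $z$ is uniform on the sphere of radius
$\sqrt d$ in $\R^d$. It is centered and independent of $s_0$, so
$J(\phi,\pi)=\E\,\phi(X)^\top z$. The optimal value is therefore
\begin{equation}
\label{eq:W}
W_d(T):=\sup_{\phi}\;\E\max_{s\in T}\phi(s)^\top z .
\end{equation}
Any other rotation-invariant law for $z$ just multiplies $W_d$ by
$\E\norm z/\sqrt d$.

Throughout, $c$ and $C$ are positive universal constants which may change
from line to line, and $A\asymp B$ means $cB\leq A\leq CB$.

\subsection{The METRA Objective is a Gaussian Width}

The Gaussian width of a compact set $K\subset\R^d$ is
$w(K):=\E\max_{x\in K}x^\top g$, with $g\sim N(0,I_d)$. The norm and the
direction of $g$ are independent, so\footnote{For the bounds on $\kappa_d$,
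the means $m_d:=\E\norm g$ satisfy $m_d\leq\sqrt d$ and $m_dm_{d+1}=d$.
Hence $1\leq\kappa_d=m_{d+1}/\sqrt d\leq\sqrt{1+1/d}$.}
\begin{equation}
\label{eq:width}
W_d(T)=\kappa_d\,\sup_\phi w(\phi(T)),
\qquad
\kappa_d:=\frac{\sqrt d}{\E\norm g}\in\Big[1,\,1+\frac1{2d}\Big].
\end{equation}

This gives $W_d$ a meaning in terms of downstream tasks. Under a Gaussian
prior on rewards and a linear task encoding, the best zero-shot policy
maximizes the posterior mean reward, which is linear in the encoding
\cite{ollivier}. Optimizing over the prior as well yields the following.

\begin{prop}[METRA is zero-shot RL for the most favorable smooth prior]
\label{prop:zeroshot}
Let $S$ be finite. Call a centered Gaussian prior on rewards
$r\colon S\to\R$ \emph{smooth} if $\E(r(s)-r(s'))^2\leq\dist(s,s')^2$ for
all $s,s'$. An agent observes $d$ fixed linear functionals of $r$, then
chooses $X\in T$. The supremum of $\E\,r(X)$ over smooth priors,
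functionals and agents is $W_d(T)/\kappa_d$.
\end{prop}

All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Two Measures of Coverage}

Neither of the following quantities involves any features.

\paragraph{Nearest-neighbor spread.} Let $\mu$ be a distribution on states
with bounded support, and let $X_0,X_1,\ldots$ be independent samples from
$\mu$. Set
\begin{equation}
\delta_k(\mu):=\E\min_{1\leq i\leq2^{k-1}}\dist(X_0,X_i),
\qquad
\NN_d(\mu):=\sum_{k=1}^d\frac{\delta_k(\mu)}{\sqrt k}.
\end{equation}
Thus $\delta_k$ is the novelty of a new sample compared with $2^{k-1}$
earlier ones. Nearest-neighbor distances are the basis of particle-based
exploration methods \cite{mepol,apt}. The spread $\NN_d$ combines them
over a range of sample sizes.

\paragraph{Covering cost.} Set
\begin{equation}
\Gamma_d(T):=\inf_{T_1,\ldots,T_d}\;\max_{s\in T}\;
\sum_{k=1}^d\frac{\dist(s,T_k)}{\sqrt k}
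\end{equation}
where the $T_k\subset T$ are nonempty sets of landmarks with
$\#T_k\leq2^{k-1}$. For $d=\infty$, this is a form of Talagrand's
$\gamma_2$ functional \cite{tal87}.

Let $e(N)$ be the smallest radius for which $N$ balls centered in $T$
cover $T$. For each $K\leq d$, the set $T_1\cup\dots\cup T_K$ has fewer
than $2^K$ points. This gives the first of the two elementary bounds
\begin{equation}
\label{eq:entropy}
\max_{K\leq d}\sqrt K\,e(2^K)\;\leq\;\Gamma_d(T)\;\leq\;
\sum_{k=1}^d\frac{e(2^{k-1})}{\sqrt k},
\end{equation}
and the second comes from choosing each $T_k$ separately.

\section{The Optimum of the METRA Objective}

\subsection{The Optimal Value on Any Metric Space}

We start with the half of the result that holds for each family of skills,
whatever the dynamics.

\begin{prop}[Skills with a high value are spread out]
\label{prop:spread}
In any environment, possibly stochastic and with a random initial state,
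let $\mu$ be the law of the final state $X$, assumed to have bounded
support. Then for all features $\phi$,
\begin{equation}
J(\phi,\pi)\leq14\,\NN_d(\mu).
\end{equation}
\end{prop}

On its own, this could be very loose: the metric might admit no useful
Lipschitz map to $\R^d$. At the optimum, this never happens.

\begin{thm}[Optimal value of the METRA objective]
\label{thm:main}
For every metric space $S$, every compact $T\subset S$ and every $d\geq1$,
\begin{equation}
\label{eq:main}
W_d(T)\;\leq\;14\sup_\mu\NN_d(\mu)\;\leq\;140\,\Gamma_d(T)\;\leq\;C\,W_d(T)
\end{equation}
where $\mu$ ranges over probability distributions on $T$.

Consequently, if $J(\phi,\pi)\geq\alpha W_d(T)$, then the law $\mu$ of the
final state satisfies $\NN_d(\mu)\geq c\,\alpha\sup_{\mu'}\NN_d(\mu')$.
\end{thm}

So maximizing \eqref{eq:metra} also maximizes, up to a constant, an
explicit diversity criterion. It does so for sample sizes exponential in
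$d$, without computing any nearest neighbor. Moreover, although the
Lipschitz constraint applies to all of $S$, the order of magnitude of
$W_d(T)$ only depends on the distances within $T$.

\paragraph{Relationship with majorizing measures.} Talagrand's theorem
\cite{tal87} states that the Gaussian width of a \emph{given} Euclidean set
is comparable to its $\gamma_2$ functional. It is also known that any
metric space contains a tree-like subset with comparable $\gamma_2$
\cite{tal87,mn13}. Thus the case $d=\infty$ of
$W_d\asymp\Gamma_d$ is close to known statements. Theorem~\ref{thm:main}
adds the constraint on dimension: asking for a map to $\R^d$ that is
Lipschitz on the whole space amounts to stopping the sum at $d$ bits.

Proposition~\ref{prop:spread} is proved by chaining, with random
landmarks. For related bounds in which the law of the selected point is
prescribed, see the rate-distortion integrals in \cite{liu25,zadik}.

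\subsection{An Algorithm for Near-Optimal Features}

The last inequality in \eqref{eq:main} is constructive.
Algorithm~\ref{algo:main} finds a tree of well-separated balls by dynamic
programming. Each ball then receives a bump function with a flat top, and
a random direction in $\R^d$.

Smaller bumps sit on the flat tops of larger ones, so their slopes never
add up, and the Lipschitz constant is $1$ however deep the tree is. On the
other hand, the gains do add up along a branch. A node with $m$ children
offers a skill the best of $m$ random directions, which is worth about
\begin{equation}
h(m):=\sqrt{\min(d,\ln m)}
\end{equation}
times the height of the bumps.

\begin{algorithm}[tb]
\small
\caption{Near-optimal features for the objective \eqref{eq:metra}}
\label{algo:main}
\begin{algorithmic}
\STATE \textbf{Input:} Metric space $S$, finite set $T\subset S$,
dimension $d$.
\STATE Set $\eps_j:=5^{-j}\diam T$. Let $j_\star$ be the first $j$ such
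that $\eps_j<\dist(t,t')$ for all distinct $t,t'\in T$. Set $V_j:=0$ for
$j\geq j_\star$; nodes $(j,t)$ with $j\geq j_\star$ have no children.
\FOR{$j=j_\star-1,\ldots,0$ and each $t\in T$}
\STATE $A\gets T\cap B(t,\eps_j)$
\FOR{$i=1,2,\ldots$ until $A$ is empty}
\STATE Pick $t_i\in A$ maximizing $V_{j+2}$, and set
$A\gets A\setminus B(t_i,\eps_{j+1})$
\ENDFOR
\STATE $V_j(t):=\max_i\,\{\eps_{j+1}h(i)+V_{j+2}(t_i)\}$, attained at some
$i=m$
\STATE Give the node $(j,t)$ the children $(j+2,t_1),\ldots,(j+2,t_m)$
\ENDFOR
\STATE Take as the root a node $(j,t)$ with the largest value
$V^\star:=V_j(t)$.
\FOR{each strict descendant $v=(j,t)$ of the root}
\STATE Sample a uniform unit vector $u_v\in\R^d$, independently
\STATE Set $\psi_v(s):=\min\big(\eps_{j-1}/4,\;
(\eps_{j-1}/2-\dist(s,t))_+\big)$
\ENDFOR
\STATE \textbf{Output:} $\phi:=\sum_v\psi_v\,u_v$. Skill $z$ goes to a
state of $T$ maximizing $\phi^\top z$.
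\end{algorithmic}
\end{algorithm}

\begin{thm}[Constant-factor approximation]
\label{thm:algo}
For finite $T$, the output $\phi$ of Algorithm~\ref{algo:main} is always
$1$-Lipschitz on $S$. On average over the vectors $u_v$, its value
satisfies
\begin{equation}
\E\,J(\phi,\pi)\geq c\,V^\star,
\qquad\text{and moreover}\qquad
\Gamma_d(T)\leq150\,V^\star .
\end{equation}
In particular $V^\star\asymp W_d(T)$ and $\E\,J(\phi,\pi)\geq c\,W_d(T)$.
\end{thm}

For a transition graph we have $j_\star=O(\ln\#S)$, so the running time is
polynomial in $\#S$ and $d$. The greedy rule, which compares values two
scales down before removing a ball, is from Talagrand's partitioning
scheme \cite{tal92}. Algorithmic versions of that scheme, for estimating
$\gamma_2$, appear in \cite{dlp,bdos}.

We have not optimized the constants. However, no efficiently computable
formula can have constants close to $1$.

\begin{thm}[A constant factor must be lost]
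\label{thm:hard}
For each $1\leq\lambda<\sqrt2$, it is NP-hard to compute a number in
$[W_d(T)/\lambda,\,W_d(T)]$, given the transition graph of a deterministic
environment, $s_0$, $H$ and $d$.
\end{thm}

\subsection{Nonlinear Features versus PCA}

We now take $S=\R^n$ with the Euclidean distance, and first consider the
geometry assumed in \cite{metra}:
\begin{equation}
\label{eq:ellipsoid}
T=\Big\{x\in\R^n:\ \sum_i x_i^2/a_i^2\leq1\Big\},
\qquad a_1\geq\dots\geq a_n>0,\quad n\geq d.
\end{equation}
The PCA features $\phi(x)=(x_1,\ldots,x_d)$ achieve the value
$P_d:=\E\,(\sum_{i\leq d}a_i^2z_i^2)^{1/2}$. Nonlinear features could
try to do better by folding the remaining $n-d$ axes into $\R^d$. This
brings almost nothing.

\begin{thm}[PCA against all Lipschitz features]
\label{thm:pca}
Let $T$ be the ellipsoid \eqref{eq:ellipsoid}. For every $1$-Lipschitz
$\phi\colon T\to\R^d$ and every family of skills with final state
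$X=(X_1,\ldots,X_n)\in T$,
\begin{equation}
\label{eq:pca}
J(\phi,\pi)+\frac{a_d\sqrt d}2\;
\E\sum_{i>d}\Big(\frac1{a_i^2}-\frac1{a_d^2}\Big)X_i^2
\;\leq\;\kappa_d\,P_d .
\end{equation}
In particular, $P_d\leq W_d(T)\leq(1+\frac1{2d})P_d$.

If $d\leq3$, or more generally if at most two of the $a_i$ exceed $a_d$,
then \eqref{eq:pca} holds with $1$ in place of $\kappa_d$. In that case the
PCA features are exactly optimal. If also $a_{d+1}<a_d$, then every optimal
family of skills ends almost surely in the span of the first $d$ axes.
\end{thm}

\paragraph{Relationship with the Kneser--Poulsen problem.} The proof
covers $T$ by balls whose centers lie in a space of dimension $d-1$.
Features can only bring these centers closer, and cannot enlarge the radii.
We then need the width of a union of balls not to increase when the
centers are contracted. This is a limiting form of the Kneser--Poulsen
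problem. For the exact case we use the lifting by two dimensions due to
Bezdek and Connelly \cite{bc02}.

\bigskip

Outside ellipsoids, the situation is different. Let $W^{\mathrm{lin}}_d(T)$
be the supremum in \eqref{eq:W} restricted to linear features.

\begin{thm}[The price of linear features]
\label{thm:linear}
For every compact $T\subset\R^n$,
\begin{equation}
W_d(T)\leq C\sqrt{d/\ln(2d)}\;W_d^{\mathrm{lin}}(T).
\end{equation}
For a regular simplex with $2^d+1$ vertices, the reverse inequality holds
with $c$ in place of $C$.
\end{thm}

On the simplex, $d$ linear features are only worth about $\ln d$ nonlinear
ones.

\section{Discussion}

\subsection{How Many Dimensions, and What Kind of Coverage?}
\label{sec:whatskills}

\paragraph{Choosing $d$.} Say that $T$ has \emph{doubling dimension} at
most $m$, for an integer $m\geq1$, if each subset of $T$ can be split into
at most $2^m$ parts of at most half its diameter. For finite $T$, one can
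always take $m=\lceil\log_2\#T\rceil$.

\begin{cor}[Dependence on the skill dimension]
\label{cor:dim}
For $d'\leq d$, we have $W_d(T)\leq C\sqrt{d/d'}\,W_{d'}(T)$. If $T$ has
doubling dimension at most $m$, then $W_d(T)\leq C\,W_m(T)$ for all $d$.
\end{cor}

So, up to a constant, the objective saturates once $d$ reaches the
intrinsic dimension of the reachable set. This holds even if $T$ has no
faithful Euclidean embedding.

\paragraph{Spread out does not mean uniform.} Theorem~\ref{thm:main}
compares two maxima. It does not say that every well-spread distribution
can be given a high METRA value.

For instance, take $S=T=\{0,1\}^n$ with the Hamming distance, with $n\geq8$
and $d\leq n$. A ball of radius $n/4$ contains a fraction at most
$e^{-n/8}$ of the states, so $W_d\asymp n\sqrt d$ by \eqref{eq:entropy}.
Given features $\phi$, let $\bar\phi$ be their uniform average and
$f:=\norm{\phi-\bar\phi}$. Then $f$ is $1$-Lipschitz, $f\leq n/2$, and the
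uniform average of $f$ is at most $\sqrt n/2$ by the Efron--Stein
inequality. Since $J\leq\sqrt d\,\E f(X)$, skills with a uniform final state
only get a fraction $O(1/\sqrt n)$ of the optimum.

Suppose instead that $J\geq\alpha n\sqrt d$, with $\alpha\geq2/\sqrt n$.
Then $X$ lies in $\{f\geq\alpha n/2\}$ with probability at least $\alpha$.
By McDiarmid's inequality, this set contains a fraction at most
$e^{-\alpha^2n/8}$ of the states. Thus the objective favors a sparse set of
mutually distant final states, like an error-correcting code.

\subsection{Limitations and Future Directions}

\paragraph{Exact results.} For bounded $d$, Theorem~\ref{thm:main} only
says that $W_d(T)$ is of order $\diam T$; its content is the uniformity in
$d$ and in the metric. Theorem~\ref{thm:pca} is exact for small $d$, but we
have not proved that PCA is exactly optimal on all ellipsoids when
$d\geq4$. This would follow from Lemma~\ref{lem:sphere} without its
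assumption on the span of the centers.

\paragraph{Stochastic environments.} With random transitions or a random
initial state, a skill only chooses among certain distributions of final
states. Proposition~\ref{prop:spread} still applies, but we do not claim a
matching lower bound.

\paragraph{Training.} We have studied the objective with its exact
Lipschitz constraint, and Algorithm~\ref{algo:main} needs the metric as an
input. Whether gradient-based training from sampled trajectories reaches a
constant fraction of $W_d$ is a separate question.

\section{Conclusions}

In deterministic environments with a fixed initial state, the optimum of
the METRA objective is, up to universal constants, the cost of covering the
reachable set at all resolutions up to $d$ bits. Maximizing it provably
spreads the skills out. It can be approximated within a constant factor in
polynomial time, but not within every constant factor unless
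$\mathrm P=\mathrm{NP}$. The interpretation as PCA holds on ellipsoids even
against nonlinear features, exactly or nearly so depending on $d$, and
fails on general convex sets.

\appendix

\section{Proofs}
\label{sec:proofs}

We use the following standard facts.
\begin{itemize}
\item If $K$ consists of at most $N$ vectors of norm at most $R$, then
$w(K)\leq R\sqrt{2\ln N}$. The maximum of $N\geq2$ independent standard
Gaussians has mean $(1-o(1))\sqrt{2\ln N}$, and exceeds $c\sqrt{\ln N}$
with probability at least $c$.

\item The Sudakov--Fernique inequality \cite[Theorem~2.2.3]{at07}: if
finitely many $p_i,q_i\in\R^d$ satisfy $\norm{q_i-q_j}\leq\norm{p_i-p_j}$
for all $i,j$, then for any real numbers $r_i$,
\begin{equation}
\label{eq:SF}
\E\max_i\,(q_i^\top g+r_i)\leq\E\max_i\,(p_i^\top g+r_i).
\end{equation}

\item The coordinate $z_1$ is symmetric, and its even moments are at most
those of a standard Gaussian. Hence $\Pr(z_1>t)\leq e^{-t^2/2}$ for
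$t\geq0$, and
\begin{equation}
\label{eq:tail}
\E\,(v^\top z-A\ell)_+\leq\ell\,e^{-A^2/2}
\qquad\text{for }\norm v\leq\ell\text{ and }A\geq1.
\end{equation}
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:zeroshot}]
We compute the posterior mean as in \cite{ollivier}. After removing
redundant functionals and whitening, the observation is a standard Gaussian
vector $g$ of dimension at most $d$. Then $\E[r(s)\mid g]=\phi(s)^\top g$
with $\phi(s):=\E[r(s)g]$, so the best agent obtains $w(\phi(T))$.
Conditional expectation is a contraction in $L^2$, so
\[
\norm{\phi(s)-\phi(s')}^2\leq\E(r(s)-r(s'))^2\leq\dist(s,s')^2 .
\]
Conversely, given features $\phi$, the prior $r=\phi^\top g$ is smooth. It
lives in a space of dimension at most $d$, so $d$ functionals reveal $r$,
and the agent obtains $w(\phi(T))$. We conclude by \eqref{eq:width}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spread}]
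Let $X_1,X_2,\ldots$ be independent samples from $\mu$, independent of
$(X,z)$. Let $L:=\lfloor\log_2d\rfloor$. For $0\leq j\leq L$, let $Y_j$ be a
nearest neighbor of $X$ among the first $N_j:=2^{2^j-1}$ samples, so that
$\E\dist(X,Y_j)=\delta_{2^j}$. Write
\[
\phi(X)=\phi(Y_0)+\sum_{j=1}^L\big(\phi(Y_j)-\phi(Y_{j-1})\big)
+\big(\phi(X)-\phi(Y_L)\big).
\]
Since $Y_0=X_1$ is independent of $z$, the first term contributes $0$ to
$J$. Since $\norm z=\sqrt d\leq\sqrt2\,2^{L/2}$, the last term contributes
at most $\sqrt2\,2^{L/2}\delta_{2^L}$.

For the other terms, set $A_j:=2^{1+j/2}$. Both $Y_j$ and $Y_{j-1}$ are
among the first $N_j$ samples, so
\begin{multline*}
\big(\phi(Y_j)-\phi(Y_{j-1})\big)^\top z\leq A_j\dist(Y_j,Y_{j-1})\\
+\sum_{a,b\leq N_j}
\Big(\big(\phi(X_a)-\phi(X_b)\big)^\top z-A_j\dist(X_a,X_b)\Big)_+ .
\end{multline*}
We have $\dist(Y_j,Y_{j-1})\leq2\dist(X,Y_{j-1})$. So the first part has
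expectation at most $4\sqrt2\,2^{(j-1)/2}\delta_{2^{j-1}}$. The samples are
independent of $z$, so by \eqref{eq:tail} the second part has expectation
at most
\[
N_j^2\,e^{-A_j^2/2}\,\delta_1=\tfrac14(4/e^2)^{2^j}\delta_1 ,
\]
and the sum of these over $j\geq1$ is at most $\delta_1$. Altogether,
$J\leq7\sum_{j=0}^L2^{j/2}\delta_{2^j}$.

Finally, $\delta_k$ is nonincreasing in $k$, so
$2^{j/2}\delta_{2^j}\leq2\sum_{2^{j-1}<k\leq2^j}\delta_k/\sqrt k$. Summing
over $j$ gives the result.
\end{proof}

\paragraph{Analysis of Algorithm~\ref{algo:main}.} We first estimate the
gain at a single node.

\begin{lem}
\label{lem:best}
Let $\norm z=\sqrt d$, and let $u_1,\ldots,u_m$ be independent uniform unit
vectors in $\R^d$. Then $\E\max_iu_i^\top z\geq c_0\,h(m)$ for a universal
$c_0>0$.
\end{lem}

\begin{proof}
Both sides vanish for $m=1$, so let $m\geq2$. Each $u_i^\top z$ has the law
of $\sqrt d\,g_1/\norm g$. For $t\geq0$, let
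$p(t):=\Pr(u_1^\top z>t)\leq1/2$. By symmetry, and since
$p^m\leq p/2\leq(1-(1-p)^m)/2$,
\[
\E\max_iu_i^\top z=\int_0^\infty\big(1-(1-p)^m-p^m\big)\,dt
\geq\frac12\int_0^\infty\big(1-(1-p)^m\big)\,dt .
\]
Let $t\leq\sqrt d/2$. If $g_1>2t$ and $\sum_{i\geq2}g_i^2\leq3d$, then
$\sqrt d\,g_1/\norm g>t$. By independence and Markov's inequality,
$p(t)\geq\frac23\Pr(g_1>2t)$. The function $p\mapsto1-(1-p)^m$ is
increasing, concave and zero at $0$. So, with $G$ the maximum of $m$
independent standard Gaussians,
\[
\E\max_iu_i^\top z\geq\frac13\int_0^{\sqrt d/2}\Pr(G>2t)\,dt
=\frac16\,\E\min(\sqrt d,G_+)\geq c_0\,h(m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
\emph{Step 1: the features are $1$-Lipschitz.} Embed $S$ isometrically into
a normed space (Kuratowski's embedding), and define the $\psi_v$ there by
the same formula. For a strict descendant $v=(j,t)$ of the root, let $O_v$
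be the open ball of radius $\eps_{j-1}/2$ around $t$, and $I_v$ the closed
ball of radius $\eps_{j-1}/4$. The function $\psi_v$ is $0$ outside $O_v$,
and equals its maximum $\eps_{j-1}/4$ on $I_v$.

The centers of two siblings at level $j$ are more than $\eps_{j-1}$ apart,
so their balls $O_v$ are disjoint. If $v'$ is a child of $v=(j,t)$, then
$O_{v'}\subset I_v$, because $\eps_j+\eps_{j+1}/2\leq\eps_{j-1}/4$. Hence
the descendants of the root form a tree with at most $\#T$ nodes per level,
and the shells $O_v\setminus I_v$ are pairwise disjoint.

Follow the segment from $s$ to $s'$ at unit speed. Each $\psi_v$ is
$1$-Lipschitz along it. Outside its shell, $\psi_v$ is at an extremum, so
its derivative is $0$ wherever it exists. Thus at almost every time, at
most one derivative is nonzero, and
\[
\norm{\phi(s)-\phi(s')}\leq\sum_v|\psi_v(s)-\psi_v(s')|\leq\dist(s,s').
\]

\emph{Step 2: the value is at least $c\,V^\star$.} The center $t$ of a leaf
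belongs to $T$. It lies in $I_v$ for each non-root node $v$ on the branch
of that leaf, and outside $O_v$ for all other $v$. So $\phi(t)$ is the sum
of the vectors $\eps_{j-1}u_v/4$ over that branch, with $j$ the level of
$v$.

Fix $z$. Walk down from the root, always moving to a child $v$ with the
largest $u_v^\top z$, and collecting the corresponding term of
$\phi^\top z$. We claim that the expected amount collected below a node
$(j,t)$ is at least $c_0V_j(t)/4$. This is clear for leaves. If the node
has $m$ children, the first move collects at least $c_0\eps_{j+1}h(m)/4$ on
average, by Lemma~\ref{lem:best}. This move is independent of the vectors
further down. Moreover, $V_{j+2}(t_i)$ is nonincreasing in $i$, so each
child has value at least $V_{j+2}(t_m)$. The claim follows by induction.
Averaging over $z$, we get $\E\,J\geq c_0V^\star/4$.

\emph{Step 3: each state has a short address.} For $j\geq j_\star$, the
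inner loop of the algorithm would produce the single point $t_1=t$. So the
recursion defining $V_j$ is valid for all $j\geq0$.

Fix $t^0\in T$ once and for all. For $s\in T$, we define integers $i_j$ and
points $t^j\in T$ with $\dist(s,t^j)\leq\eps_j$, by induction. Given $t^j$,
let $i_{j+1}$ be the step at which $s$ is removed from $A$ in the inner
loop for the node $(j,t^j)$. Let $t^{j+1}$ be the point picked at that
step. Note that $t^j$ only depends on $s$ through the address
$(i_1,\ldots,i_j)$.

The state $s$ was still in $A$ when $t^{j+1}$ was picked, so
$V_{j+2}(t^{j+1})\geq V_{j+2}(s)$. Next, the term $i=1$ in the definition
of $V_{j+2}(s)$ is the maximum of $V_{j+4}$ over $T\cap B(s,\eps_{j+2})$,
and this set contains $t^{j+4}$. Therefore
\[
V_j(t^j)\geq\eps_{j+1}h(i_{j+1})+V_{j+2}(t^{j+1})
\geq\eps_{j+1}h(i_{j+1})+V_{j+4}(t^{j+4}).
\]
Summing over $j\geq0$ gives $\sum_{l\geq1}\eps_lh(i_l)\leq4V^\star$.

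One ball of radius $\eps_1$ cannot cover $T$, so
$V^\star\geq V_0(t^0)\geq\eps_1\sqrt{\ln2}$. Hence
$\sum_{l\geq1}\eps_l=\frac54\eps_1\leq2V^\star$. For each $s\in T$ we thus
have
\begin{equation}
\label{eq:address}
\sum_{l\geq1}\eps_l\,(1+h(i_l))\leq6V^\star .
\end{equation}

\emph{Step 4: from addresses to landmarks.} Define the length of an address
$(i_1,\ldots,i_j)$ as $L_j:=\sum_{l\leq j}\log_2(4i_l^2)$, with $L_0:=0$.
The sum of $2^{-L_j}$ over all nonempty addresses is at most
$\sum_{j\geq1}(\pi^2/24)^j<1$. So fewer than $2^{k-1}$ nonempty addresses
have length at most $k-1$. Let $T_k$ consist of the corresponding points
$t^j$, together with $t^0$. Then $\#T_k\leq2^{k-1}$.

Given $s$ and $k$, take the largest $j$ such that $L_j\leq k-1$ for the
address of $s$. Then $\dist(s,T_k)\leq\eps_j$ and $k<L_{j+1}+1$. Since
$\sum_{k\leq x}k^{-1/2}\leq2\sqrt x$,
\[
\sum_{k=1}^d\frac{\dist(s,T_k)}{\sqrt k}
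\leq2\sum_{j\geq0}\eps_j\sqrt{\min(d,L_{j+1}+1)}
\leq4\sum_{j\geq0}\eps_j\sum_{l=1}^{j+1}(1+h(i_l)).
\]
The second step uses $L_{j+1}+1\leq3\sum_{l\leq j+1}(1+\ln i_l)$ and the
subadditivity of $x\mapsto\sqrt{\min(d,x)}$. Now
$\sum_{j\geq l-1}\eps_j=\frac{25}4\eps_l$, so \eqref{eq:address} bounds the
right-hand side by $150V^\star$.

The last sentence of the theorem follows from
$W_d\leq140\,\Gamma_d$, which is proved next without using the algorithm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality follows from Proposition~\ref{prop:spread}.

For the second, fix $\mu$ and landmarks $T_1,\ldots,T_d$, and let
$\Gamma:=\max_s\sum_k\dist(s,T_k)/\sqrt k$. Given $k\leq d$, set
$l:=\lceil k/2\rceil$ and $N:=2^{k-1}$. Partition $T$ into cells according
to the nearest point of $T_l$. Since $p(1-p)^N\leq1/N$ for $p\in[0,1]$, the
cell of $X_0$ contains none of $X_1,\ldots,X_N$ with probability at most
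$2^{l-k}$. Otherwise, let $X'$ be the first of them in that cell. Then
$\dist(X_0,X')\leq\dist(X_0,T_l)+\dist(X',T_l)$. Given the cells of all the
samples, $X_0$ and $X'$ have the same law. Thus
\[
\delta_k(\mu)\leq2\,\E\dist(X_0,T_{\lceil k/2\rceil})
+2^{-\lfloor k/2\rfloor}\diam T .
\]
Each $l$ occurs for at most two values of $k$, both at least $l$. So
$\NN_d(\mu)\leq4\Gamma+3\diam T$. As $T_1$ is a single point,
$\diam T\leq2\Gamma$. This proves $\NN_d(\mu)\leq10\,\Gamma_d(T)$.

For finite $T$, Steps 1 to 4 above give
$\Gamma_d(T)\leq150V^\star\leq(600/c_0)\,W_d(T)$. For compact $T$, apply
this to a finite $\eta$-net $T'\subset T$. We have
$\Gamma_d(T)\leq\Gamma_d(T')+2\eta\sqrt d$ and $W_d(T')\leq W_d(T)$, and we
let $\eta\to0$.

Finally, if $J\geq\alpha W_d$, then Proposition~\ref{prop:spread} gives
$\NN_d(\mu)\geq\alpha W_d/14$, and we conclude by \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
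Since $\delta_k$ is nonincreasing, so is the weighted average
$\NN_d/\sum_{k\leq d}k^{-1/2}$ as a function of $d$. Hence
$\NN_d\leq2\sqrt{d/d'}\,\NN_{d'}$, and the first claim follows from
Theorem~\ref{thm:main}.

For the second, cover $T$ by $2^m$ sets of diameter at most $2e(2^m)$, and
split each of them $l+1$ times. This gives
$e(2^{(l+2)m})\leq2^{-l}e(2^m)$. Choose the $T_k$ with $k>3m$ to achieve the
radii $e(2^{k-1})$, and group these $k$ in blocks of size $m$. By
\eqref{eq:entropy},
\[
\Gamma_d\leq\Gamma_{3m}+\sum_{l\geq1}\sqrt m\;2^{-l}e(2^m)
\leq\Gamma_{3m}+\Gamma_m .
\]
The right-hand side is at most $CW_m$, by Theorem~\ref{thm:main} and the
first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For each fixed $0<\eps<1/2$, it is NP-hard to decide whether the
independence number $\alpha$ of an $n$-vertex graph is at least
$n^{1-\eps}$ or at most $n^\eps$ \cite{zuckerman}. Fix $0<\eta<1/2$ and take
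$\eps=\eta^4$. Given such a graph, add a state $s_0$ adjacent to all its
vertices, and let the actions move along edges. Take $H=1$ and $d=n$, so
that $T$ is the original vertex set. By \eqref{eq:width}, it is enough to
estimate $\sup_\phi w(\phi(T))$.

If $\alpha\geq n^{1-\eps}$, map a largest independent set to orthonormal
vectors, and all other states to $0$. These are valid features, and their
width is at least $(1-o(1))\sqrt{2(1-\eps)\ln n}$.

Now assume $\alpha\leq n^\eps$. Take any features, translated so that
$\phi(s_0)=0$. Then $K:=\phi(T)$ lies in the unit ball. Points of $K$ at
pairwise distances greater than $1$ come from an independent set, so there
are at most $\alpha$ of them.

Suppose $K'\subset K$ lies in a ball $B(o,R)$ with $\norm o\leq1$ and
$\frac12+\eta\leq R^2\leq1$. We claim that $K'$ is covered by $\alpha+1$
balls of radius $R'$, where $R'^2:=R^2-\eta^2/2$, with centers in the unit
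ball. One of these balls is $B(o,R')$. Among the points of $K'$ outside it,
choose a maximal subset with pairwise distances greater than $1$. Each
$x\in K'\setminus B(o,R')$ is within distance $1$ of a chosen point $x'$,
and then
\begin{align*}
\norm{x-(1-\eta)o-\eta x'}^2
&=(1-\eta)\norm{x-o}^2+\eta\norm{x-x'}^2-\eta(1-\eta)\norm{x'-o}^2\\
&\leq R^2-\eta\,\big(R^2-1+(1-\eta)R'^2\big).
\end{align*}
The last bracket is at least $2R^2-1-\eta^2/2-\eta\geq\eta/2$. So the balls
of radius $R'$ around the points $(1-\eta)o+\eta x'$ cover the rest of $K'$,
which proves the claim.

After at most $\eta^{-2}$ rounds of this, $K$ is covered by
$M\leq(\alpha+1)^{\eta^{-2}}$ balls of radius $\sqrt{1/2+\eta}$, with
centers in the unit ball. Writing each point of $K$ as a center plus a
remainder, we get
\[
w(K)\leq\sqrt{2\ln M}+\sqrt{1/2+\eta}\,\sqrt{2\ln n}
\leq\Big(\eta+\sqrt{1/2+\eta}+o(1)\Big)\sqrt{2\ln n}.
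\]
For small enough $\eta$ and large enough $n$, the ratio between the two
cases exceeds $\lambda$.
\end{proof}

\paragraph{Ellipsoids.} For the exact case, we need \eqref{eq:SF} on the
sphere. The following lemma is a limiting case of the theorem of Bezdek and
Connelly \cite{bc02}. We give a direct proof by their method.

\begin{lem}
\label{lem:sphere}
If the $p_i$ lie in a linear subspace of dimension at most $2$, then
\eqref{eq:SF} also holds with $g$ replaced by a uniform unit vector
$\theta\in\R^d$.
\end{lem}

\begin{proof}
View the $p_i$ as vectors of $\R^2$. For $0\leq t\leq\pi/2$, set
$v_i(t):=(q_i\sin t,\,p_i\cos t)\in\R^{d+2}$. Each distance
$\norm{v_i-v_j}$ is nonincreasing in $t$. For $\beta>0$ and
$y\in\R^{d+2}$, define
\[
f_t(y):=\frac1\beta\ln\sum_ie^{\beta(v_i^\top y+r_i)},\qquad
\omega_i:=e^{\beta(v_i^\top y+r_i-f_t(y))},\qquad
U:=\sum_i\omega_i\dot v_i .
\]
Then $\partial_tf_t=U^\top y$. Since
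$\nabla_y\omega_i=\beta\omega_i(v_i-\sum_j\omega_jv_j)$, we have
\[
\dv_y U=\frac\beta2\sum_{i,j}\omega_i\omega_j\,
(\dot v_i-\dot v_j)^\top(v_i-v_j)\leq0 .
\]
Let $G(t,R):=R^{-1}\int_{\norm y=R}f_t$, with respect to surface measure.
By the divergence theorem, $\partial_tG=\int_{\norm y\leq R}\dv_y U$.
Therefore $\partial_t\partial_RG=\int_{\norm y=R}\dv_y U\leq0$, and
\begin{equation}
\label{eq:mono}
\partial_RG(\pi/2,1)\leq\partial_RG(0,1).
\end{equation}

At $t=0$ and at $t=\pi/2$, the function $f_t$ only depends on the
projection of $y$ onto some $d$-dimensional subspace. By Archimedes'
formula, this projection sends the surface measure of the sphere of radius
$R$ in $\R^{d+2}$ to $2\pi R$ times the Lebesgue measure on the
$d$-dimensional ball of radius $R$. So $G(t,R)$ is $2\pi$ times the
integral of $f_t$ over that ball, and $\partial_RG(t,1)$ is $2\pi$ times its
integral over the unit sphere of the subspace. Letting $\beta\to\infty$ in
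\eqref{eq:mono} gives the result.
\end{proof}

By continuity, both \eqref{eq:SF} and Lemma~\ref{lem:sphere} extend to
continuous families indexed by a compact set.

\begin{proof}[Proof of Theorem~\ref{thm:pca}]
Set $b:=a_d$ and $b_i:=\sqrt{a_i^2-b^2}$ for $i<d$. For $u$ in the unit ball
of $\R^{d-1}$, let $p(u):=(b_1u_1,\ldots,b_{d-1}u_{d-1})$. We pad it with
zeros to view it in $\R^d$ or in $\R^n$. Note that $p(u)\in T$.

Given $x\in T$, let $u_i:=b_ix_i/a_i^2$ for $i<d$, and let
$\eta(x):=\sum_{i>d}(a_i^{-2}-b^{-2})x_i^2\geq0$. For $i<d$ we have
$x_i-p(u)_i=b^2x_i/a_i^2$, so
\[
\norm u^2+\frac{\norm{x-p(u)}^2}{b^2}
=\sum_{i<d}\frac{x_i^2}{a_i^2}+\sum_{i\geq d}\frac{x_i^2}{b^2}
\leq1-\eta(x).
\]
Hence $\norm u\leq1$ and
\[
\norm{x-p(u)}\leq b\sqrt{1-\norm u^2-\eta(x)}
\leq b\sqrt{1-\norm u^2}-\tfrac b2\,\eta(x).
\]

For $y\in\R^d$, define the convex functions
\begin{align*}
F(y)&:=\max_{\norm u\leq1}\Big(\phi(p(u))^\top y+b\sqrt{1-\norm u^2}\Big),\\
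F_0(y)&:=\max_{\norm u\leq1}\Big(p(u)^\top y+b\sqrt{1-\norm u^2}\Big)
=\Big(b^2+\sum_{i<d}b_i^2y_i^2\Big)^{1/2}.
\end{align*}
Let $\theta:=z/\sqrt d$. Since $\phi$ is $1$-Lipschitz and
$\norm\theta=1$, every $x\in T$ satisfies
$\phi(x)^\top\theta+\frac b2\eta(x)\leq F(\theta)$. So the left-hand side of
\eqref{eq:pca} is at most $\sqrt d\,\E F(\theta)$. Also
$F_0(\theta)^2=\sum_{i\leq d}a_i^2\theta_i^2$, so
$P_d=\sqrt d\,\E F_0(\theta)$. It remains to compare $\E F(\theta)$ with
$\E F_0(\theta)$.

If at most two of the $a_i$ exceed $a_d$, the points $p(u)$ span a space of
dimension at most $2$. Then Lemma~\ref{lem:sphere} gives
$\E F(\theta)\leq\E F_0(\theta)$.

In general, write $g/\E\norm g=\xi\theta$, with $\xi\geq0$ independent of
$\theta$. We have $\E\xi=1$ and $\E\xi^2=\kappa_d^2$. Apply in turn the
convexity of $F$, inequality \eqref{eq:SF}, and the concavity of the square
root:
\[
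\E F(\theta)\leq\E F(\xi\theta)\leq\E F_0(\xi\theta)
\leq\E\Big(b^2+\kappa_d^2\sum_{i<d}b_i^2\theta_i^2\Big)^{1/2}
\leq\kappa_d\,\E F_0(\theta).
\]

In the exact case, an optimal solution has $J=P_d$, which forces
$\E\,\eta(X)=0$. If $a_{d+1}<a_d$, this means that almost surely $X_i=0$
for all $i>d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $d':=\max(1,\lfloor\log_5d\rfloor)$. By Corollary~\ref{cor:dim}, the
upper bound follows if we prove $W_{d'}(T)\leq C\,W_d^{\mathrm{lin}}(T)$.

The unit sphere of $\R^{d'}$ has a $\frac12$-net with at most $d+1$ points:
two points suffice if $d'=1$, and $5^{d'}$ suffice in general. Scale this
net by $\sqrt{d'}$ and apply a uniformly random orthogonal map to it. Let
$z$ be a skill in $\R^{d'}$, and let $z'$ be the nearest point of the random
net. The law of $(z,z')$ is invariant under orthogonal maps, and
$z^\top z'\geq\frac78d'$. Therefore $z'$ is uniform on the sphere, and
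$\E[z\mid z']=\lambda z'$ for some $\lambda\geq\frac78$.

Take any features $\phi\colon\R^n\to\R^{d'}$, and let $x(z')$ maximize
$\phi^\top z'$ over $T$. Then
\[
\E\,\phi(x(z'))^\top z=\lambda\,\E\max_{s\in T}\phi(s)^\top z' .
\]
Fix the best realization of the net, and let $Y\subset T$ be its image under
$x(\cdot)$. Then $\#Y\leq d+1$ and $w(\phi(Y))\geq\frac78w(\phi(T))$.

The affine span of $Y$ has dimension at most $d$. So some linear contraction
$P\colon\R^n\to\R^d$ is isometric on $Y$. By \eqref{eq:SF},
$w(PT)\geq w(PY)\geq w(\phi(Y))$. We conclude by \eqref{eq:width}.

For the reverse inequality, let $T$ be the convex hull of the standard basis
of $\R^n$, with $n=2^d+1$. The vertices are at distance $\sqrt2$ from each
other, so $e(2^d)\geq1/\sqrt2$. Then $W_d(T)\geq c\sqrt d$ by
\eqref{eq:entropy} and Theorem~\ref{thm:main}.

On the other hand, the columns $v_i$ of a linear contraction
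$P\colon\R^n\to\R^d$ satisfy $\norm{v_i}\leq1$ and
$\sum_i\norm{v_i}^2\leq d$. With $q:=2+\ln d$, this gives
\[
w(PT)\leq\Big(\sum_i\E\,|v_i^\top g|^q\Big)^{1/q}
\leq d^{1/q}\sqrt q\leq C\sqrt{\ln(2d)}.\qedhere
\]
\end{proof}

\end{document}
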